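# The Optimal Size Exponent for Function Approximation in Nonlinear Resistive Networks with Monotone Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear resistive networks are candidates for low-energy machine learning hardware, and their cost grows with the number of elements they contain. Van Waarde, Scellier and Nguyen recently proved that networks of monotone resistors approximate every monotone, shift-equivariant function. For $n$ inputs and accuracy $\epsilon$, their circuit has on the order of $\epsilon^{-n}$ branches. We determine the optimal exponent in the same model: for every fixed $n\ge3$, the necessary and sufficient number of branches is $\epsilon^{-(n-2)/2+o(1)}$. First, we construct a single graph of this size that serves all target functions. It stores the target in a Reed–Muller code and reads it out as a shortest-path distance. Second, we prove a lower bound that holds for all graphs and all monotone characteristics. We also show that the optimal exponent for networks with one hidden layer is $n-2$, so that depth yields a quadratic saving.

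## I. Introduction

Analog circuits can perform inference by settling to an equilibrium, which makes them attractive for machine learning at low energy cost. Resistive networks are a prominent example, because they can also be trained from local voltage measurements [2, 3]. In such a network the input potentials are imposed, and the other potentials minimize the total co-content of the resistors.

Van Waarde, Scellier and Nguyen [1] studied learning and expressivity in networks of one-port resistors with strictly increasing characteristics. They showed that the input-output map of such a network is monotone and shift-equivariant. Maps with these two properties are called *topical*. Their approximation theorem [1, Thm. 20] states that every topical function can be approximated on compact sets. Its proof uses one hidden node for each point of a net. On a cube in $\mathbb R^n$ this takes on the order of $\epsilon^{-n}$ branches, or $\epsilon^{-(n-1)}$ if the net is chosen modulo shifts. This paper answers the resulting question: *how many branches does approximation require?*

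Our first contribution is an approximation theorem with $\epsilon^{-(n-2)/2+o(1)}$ branches, under the same assumptions as in [1]. The main obstacle is that these circuits cannot amplify. A characteristic can store many bits in small voltage steps, but one small step has only a small effect on the output. We therefore encode the stored bits so that each can be recovered from many disjoint groups of resistors. The input then connects these groups in series, and their contributions add up.

Our second contribution is a lower bound with the same exponent. Each characteristic is an arbitrary function, so there is no finite list of parameters to count. We show instead that the outputs on a test set are nearly determined by the histograms of the branch voltages. The bound involves the depth of the circuit, and we match it for one hidden layer as well.

Several earlier works are related. Scellier and Mishra [4] proved universality for circuits that contain amplifiers. We use the scaling of successive stages from [1, 4] to compose circuits. Min-max representations of topical maps are classical, see [5]. Yarotsky [6] proved that depth gives a quadratic saving in ReLU networks, by a bit extraction method that relies on amplification. An exponent "arity minus two" appears in the reduction of monotone real gates to binary gates by Hrubeš and Pudlák [7].

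Our proofs also borrow known tools. These are the decoding of Reed–Muller codes along lines [9], parity trellises [10], proximity arguments for separable convex minimization [11, 12], and Chow's argument for threshold functions [13]. The way we obtain complemented bits inside a monotone circuit is inspired by Berkowitz's treatment of slice functions [8].

Section II describes the model and Section III states the main theorem. Section IV develops basic circuit operations and treats one hidden layer. Section V constructs the memory, which Section VI uses to prove the upper bound. Section VII proves the lower bound, and Section VIII concludes. Two technical proofs are placed in the appendices.

## II. Modeling of monotone resistive circuits

We write $t_+=\max(t,0)$, $\operatorname{med}$ for the median of three numbers, and $[P]\in\{0,1\}$ for the truth value of $P$. Logarithms are to base two. A map $f$ is *topical* if it is entrywise nondecreasing and $f(x+t\mathbf 1)=f(x)+t\mathbf 1$ for all $x$ and $t$. Since $x\preceq x'+\|x-x'\|_\infty\mathbf 1$, topical maps are nonexpansive in the $\infty$-norm.

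A *circuit* is a finite connected graph whose nodes are divided into input, hidden and output nodes. Each oriented branch $e$ carries a co-content $G_e:\mathbb R\to\mathbb R$. As in [1], $G_e$ must be *admissible*: twice continuously differentiable and coercive, with $G_e''>0$. Given input potentials $x$ and remaining potentials $p$, the energy is
$$E(x,p)=\sum_e G_e(v_e),$$
where $v_e$ is the potential difference across $e$. We use the following facts.

**Lemma 1** ([1, Lems. 2 and 18]). *For each $x$, the function $E(x,\cdot)$ is coercive and strictly convex. Its unique minimizer $p(x)$ is a topical function of $x$.*

Here [1, Lem. 18] is applied with all non-input nodes regarded as outputs. The output entries of $p(x)$ form the *input-output map* $F(x)$.

In constructions we allow loops and parallel branches, and only require that every node be connected to some input. To return to the model above, delete loops, merge parallel branches by adding their co-contents, and connect the $n$ inputs by at most $n-1$ extra branches. None of this changes $F$.

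The *size* of a circuit is its number of branches. Its *depth* is the largest number of branches in a simple path that ends at an input and contains no other input. Depth never exceeds size. A circuit has *one hidden layer* if no branch joins two hidden nodes. With $N_O$ outputs, its depth is then at most $2N_O+1$. The circuit in [1] is of this kind.

## III. The problem of approximation with few branches

We say that a circuit *$\epsilon$-approximates* $f$ on $\mathcal C$ if $\|F(x)-f(x)\|\le\epsilon$ for all $x\in\mathcal C$.

**Theorem 2.** *Let $n\ge3$ and $N_O\ge1$, and let $\mathcal C\subseteq\mathbb R^n$ be compact with nonempty interior. There are constants $C_1,C_2>0$, depending only on $n,N_O,\mathcal C$, such that the following hold for all sufficiently small $\epsilon>0$.*

*i) There is a graph with at most*
$$\epsilon^{-(n-2)/2}\exp\Big(C_1\sqrt{\log(1/\epsilon)\,\log\log(1/\epsilon)}\Big)$$
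*branches such that every topical $f:\mathbb R^n\to\mathbb R^{N_O}$ is $\epsilon$-approximated on $\mathcal C$ by a circuit on this graph.*

*ii) The same is true for a graph with one hidden layer and at most $C_1\epsilon^{-(n-2)}$ branches.*

*iii) Suppose that every topical $f:\mathbb R^n\to\mathbb R^{N_O}$ is $\epsilon$-approximated on $\mathcal C$ by a circuit of size at most $B$ and depth at most $\Delta$, whose graph may depend on $f$. Then*
$$B\Delta\ge C_2\,\frac{\epsilon^{-(n-2)}}{\log(1/\epsilon)}.$$

Taking $\Delta=B$ in iii) and comparing with i) shows that the optimal size is $\epsilon^{-(n-2)/2+o(1)}$. Taking $\Delta=2N_O+1$ shows that ii) is optimal up to a logarithm. With three inputs, for example, the optimal size is $\epsilon^{-1/2+o(1)}$, while one hidden layer requires $\epsilon^{-1+o(1)}$. For $n\le2$, a bounded number of branches suffices by Lemma 5 below.

### III.1. Reduction to one output and the unit cube

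The substitution $f(x)\mapsto f(\lambda x+b)/\lambda+b'$, with $\lambda>0$, preserves topical maps. It also preserves the input-output maps on a given graph, since it amounts to rescaling and translating the arguments of the co-contents. The set $\mathcal C$ contains a cube and is contained in a cube, so we may take $\mathcal C=[0,1]^n$.

Circuits that share only input nodes do not interact. Thus i) and ii) follow by approximating each entry of $f$ within $\epsilon/\sqrt{N_O}$. For iii), take targets with equal entries and regard all outputs but one as hidden. From now on $N_O=1$, and constants in $O(\cdot)$ depend only on $n$.

## IV. Realizable maps and circuits with one hidden layer

### IV.1. Basic operations

It is convenient to work with limits of circuits.

**Definition 3.** A map is *realizable* on a graph if it is a pointwise limit of input-output maps of circuits on that graph. The size of the realization is the size of the graph.

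Realizable maps are topical. By nonexpansiveness, the convergence is uniform on compact sets. Consequently, the maps realizable on a given graph are closed under pointwise limits.

**Lemma 4.**

*i) If $F$ and $F'$ are realizable with sizes $B$ and $B'$, then $x\mapsto(F(x),F'(x,F(x)))$ is realizable with size $B+B'$, on the graph obtained by gluing the two graphs.*

*ii) Give each branch of a graph a convex co-content that is either quadratic or piecewise linear with finitely many pieces. Suppose that, for each $x$ in a nonempty set $X$, the energy has a minimizer and all minimizers have the same output $g(x)$. Then some map realizable on this graph equals $g$ on $X$.*

The proof is in Appendix A. Outputs can be discarded by declaring them hidden. Part i) therefore allows any feedforward composition, with reuse of intermediate values, and sizes add. The next lemma, proved in Appendix B, supplies the elementary gates.

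**Lemma 5.** *Adding a constant is realizable with size $1$. The minimum and maximum of $m$ inputs are realizable with size $m$, and hence the median with size $O(1)$. If $Q:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, then $(w,x)\mapsto w+Q(x-w)$ is realizable with size $2$, on the graph that joins the output to both inputs. Every topical function of two variables has this form.*

### IV.2. Proof of Theorem 2 ii)

We may assume $f(0)=0$. The function $\tilde f(x)=(1-\epsilon)f(x)+\epsilon x_1$ is topical. On the cube it takes values in $[0,1]$ and is within $\epsilon$ of $f$.

For $a=(a_3,\dots,a_n)$, the function $y\mapsto\tilde f(x_1-y,x_2-y,a)$ is a decreasing bijection of $\mathbb R$. Its zero $\varphi_a(x_1,x_2)$ is topical in $(x_1,x_2)$. With $\mathcal A=(\epsilon\mathbb Z\cap[-2,2])^{n-2}$, put
$$F_0(x)=\min_{a\in\mathcal A}\max\big(\varphi_a(x_1,x_2),\,x_3-a_3,\dots,x_n-a_n\big).$$
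If the minimum $y=F_0(x)$ is attained at $a$, then $\tilde f(x-y\mathbf 1)\le\tilde f(x_1-y,x_2-y,a)\le0$. Hence $\tilde f\le F_0$.

Conversely, let $x$ be in the cube and $y=\tilde f(x)+\epsilon$. Choose $a\in\mathcal A$ with $a_i\in[x_i-y,x_i-y+\epsilon]$. Then
$$\tilde f(x_1-y,x_2-y,a)\le\tilde f(x-(y-\epsilon)\mathbf 1)=0,$$
so $F_0(x)\le\tilde f(x)+\epsilon$.

For each $a$, Lemma 5 gives a two-branch circuit whose map $\tilde\varphi_a$ is within $\epsilon$ of $\varphi_a$ on $[0,1]^2$. Let $U(x,p)$ be its energy, and add branches with co-contents $\Lambda(x_i-a_i-p)_+$ for $i\ge3$. Choose $\Lambda>0$ larger than $\partial_pU(x,\max_i(x_i-a_i))$ for all $x$ in the cube. Comparing one-sided derivatives shows that the minimizer is $\max(\tilde\varphi_a,x_3-a_3,\dots,x_n-a_n)$.

Now apply Lemma 4 and take the minimum over $a$. The resulting graph has one hidden layer and $O(|\mathcal A|)$ branches, and a circuit on it approximates $f$ within $4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ gives ii). ∎

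## V. A resistive memory

Let $K=2^k$ with $k$ large. In this section an *address* is a vector $\mu\in\{0,\dots,K-1\}^{n-1}$. A *literal* $\beta$ is one of its binary digits or the complement of such a digit. A *table* $T$ is any Boolean function of the address. Given potentials $y_-<y_+$, we encode bits by
$$\langle0\rangle=y_-,\qquad\langle1\rangle=y_+.$$

**Proposition 6.** *There is a number*
$$S\le K^{(n-2)/2}\,2^{O(\sqrt{k\log k})}\tag{1}$$
*with the following property. For each $\ell\in\{1,2,4,\dots,K\}$ and each table $T$, there is a realizable map of size $O(k^2S)$ with inputs $x_1,y_-,y_+$ and one input $R_\beta$ per literal. Its output is within $1/K$ of $\langle T(\mu)\rangle$ whenever $R_\beta=\langle\beta(\mu)\rangle$ for all $\beta$ and*
$$y_+-y_-\ge1,\qquad \ell\mu_1\le x_1-y_+,\qquad x_1-y_-\le\ell(\mu_1+1).\tag{2}$$
*The graph does not depend on $T$.*

We first express $T$ as a shortest-path distance. We then compute this distance with a circuit, and finally move the output close to $y_-$ or $y_+$.

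### V.1. Tables as shortest paths

Let $m=(n-2)k$. Let $r$ be the least power of two with $r\ge\sqrt{m/\log m}$, and let $s$ be the least integer with
$$(2r-1)s\ge m+r\log r.\tag{3}$$
Put $q=2^s$, $S=q^r$ and $L=(S-1)/(q-1)$. For large $k$ we have $2\le r\le q$. Moreover, $s=O(\sqrt{m\log m})$ and $2rs\le m+r\log r+2r+s$, which gives (1).

By (3), the $m$ digits of $\mu_2,\dots,\mu_{n-1}$ can be split into groups of sizes $m_1\le(r-1)s$ and $m_2\le r(s-\log r)$. Read the first group as an integer $h<H:=2^{m_1}$, and the second as a vector $\zeta\in\{0,1\}^{m_2}$. Set
$$I=H\mu_1+h.$$
An address is then the same as a pair $(I,\zeta)$. The digits of $I$ are digits of the address, and $H\le q^{r-1}\le L$.

**Lemma 7.** *There is a directed graph with a source, a sink, $4S$ data arcs and $O(kS)$ switch arcs, each switch arc labeled by some $\zeta_d$ or $1-\zeta_d$, with the following property. For every table $T$ there are Boolean functions $\gamma_e(I)$, one per data arc, such that the distance from source to sink equals $T(I,\zeta)$ for all addresses. Here a data arc has length $\gamma_e(I)/L$, and the length of a switch arc is the value of its label.*

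*Proof.* Let $Z$ be an additive subgroup of $\mathbb F_q$ of order $q/r$. Choose $\mathbb F_2$-independent vectors $z_1,\dots,z_{m_2}\in Z^r$, and put $z=\sum_d\zeta_dz_d$. For each $I$, interpolation on $Z^r$ gives a polynomial $P_I$ over $\mathbb F_q$ with $P_I(z)=T(I,\zeta)$ for all $\zeta$. Its degree in each variable is less than $q/r$, so its total degree is at most $q-2$.

Let $\pi:\mathbb F_q\to\mathbb F_2$ be additive with $\pi(1)=1$, and put $c_I=\pi\circ P_I$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Therefore, for every $\xi\ne0$,
$$\sum_{t\in\mathbb F_q\setminus\{0\}}c_I(z+t\xi)=T(I,\zeta)\quad\text{in }\mathbb F_2.\tag{4}$$

The $L$ lines through the origin partition $\mathbb F_q^r\setminus\{0\}$. List its points as $\xi_1,\dots,\xi_{S-1}$, one line after another. Form an auxiliary graph with vertices $(j,\sigma)$, where $0\le j\le S-1$ and $\sigma\in\mathbb F_2$, requiring $\sigma=0$ when $q-1$ divides $j$. Whenever both vertices exist, draw an arc from $(j-1,\sigma)$ to $(j,\sigma')$ of length
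$$[\,c_I(z+\xi_j)\ne\sigma+\sigma'\,]/L.\tag{5}$$
The source is $(0,0)$ and the sink is $(S-1,0)$. On each line, a path chooses a bit string of even parity and pays $1/L$ for each disagreement with the code bits. By (4), the least cost per line is $T(I,\zeta)/L$. Hence the distance is $T(I,\zeta)$.

It remains to remove the dependence of (5) on $z$. For each pair $(\sigma,\sigma')$, build a block of $2m_2+2$ layers, each a copy of $\mathbb F_q^r$. Consecutive layers are joined by the following stages.

- For $d=1,\dots,m_2$, a stage has switch arcs $\xi\to\xi$ labeled $\zeta_d$ and $\xi\to\xi+z_d$ labeled $1-\zeta_d$.
- The middle stage has data arcs $\xi\to\xi$ with $\gamma_e(I)=[c_I(\xi)\ne\sigma+\sigma']$.
- The first $m_2$ stages are then repeated.

Exactly one path through the block starts at $\xi$ and avoids switch arcs of length $1$. It crosses the data arc at $\xi+z$ and ends at $\xi$.

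For each auxiliary arc $(j-1,\sigma)\to(j,\sigma')$, identify its ends with the copies of $\xi_j$ in the first and last layers of block $(\sigma,\sigma')$. Then delete the auxiliary arcs. Source-to-sink paths avoiding switch arcs of length $1$ correspond to auxiliary paths of equal length. All other paths have length at least $1\ge T(I,\zeta)$, so the distance is unchanged. ∎

### V.2. Circuit implementation of the distance

**Lemma 8.** *For $0<\alpha\le\ell$ and each table $T$, there is a realizable map $M_\alpha$ of size $O(kS)$, with inputs $y,x_1,(R_\beta)$, whose output is $y+\alpha T(\mu)$ whenever*

- *$R_\beta\ge y+3\alpha$ if $\beta(\mu)=1$, and $R_\beta\le y-3\alpha$ if $\beta(\mu)=0$;*
- *$\ell\mu_1+4\alpha\le x_1-y\le\ell(\mu_1+1)-4\alpha$.*

*The graph does not depend on $T$.*

*Proof.* We begin by preparing two copies of the literals at different potentials. Put $\kappa=\alpha H/L\le\alpha$ and
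$$Q(t)=\frac\kappa\alpha\sum_{j=1}^{K-1}\operatorname{med}(0,t-j\ell,\alpha).$$
This function is nondecreasing and $1$-Lipschitz, and equals $\kappa\mu_1$ on $[\ell\mu_1+\alpha,\ell(\mu_1+1)]$. Using Lemma 5, compute
$$R'_\beta=\operatorname{med}(y-3\alpha,R_\beta,y+3\alpha),\qquad R''_\beta=R'_\beta+Q(x_1-R'_\beta).$$
Under the hypotheses, $R'_\beta=y\pm3\alpha$ and $R''_\beta=y+\kappa\mu_1\pm3\alpha$, with the plus sign exactly when $\beta(\mu)=1$. By Lemma 4 i), we may treat these potentials as inputs.

Multiply all lengths in Lemma 7 by $\alpha$. Each arc then has length
$$\lambda_e=\delta_e\gamma_e(I_e),\qquad I_e=\sum_d2^d\beta_{e,d}(\mu),$$
for suitable literals $\beta_{e,d}$. For a data arc, $\delta_e=\alpha/L$ and $I_e=I$. For a switch arc, $\delta_e=\alpha$, $I_e$ is the label, and $\gamma_e$ is the identity.

Fix an arc $e=(u,u')$, and let $i$ range over the possible values of $I_e$. The sequences $V_i=\delta_e(i+\gamma_e(i))$ and $V'_i=\delta_ei$ are nondecreasing. Define
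$$\Phi_V(v)=4\sum_i(v-V_i)_+-2v,$$
and likewise $\Phi_{V'}$. The slope of $\Phi_V(v)-4I_ev$ is at most $-2$ to the left of $V_{I_e}$ and at least $2$ to its right. Thus
$$\Phi_V(v)-4I_ev\ge\text{const}+2|v-V_{I_e}|,\tag{6}$$
with equality at $v=V_{I_e}$. Here and below, constants may depend on the inputs but not on the free potentials.

The circuit has a node of potential $p_u$ for each vertex $u$. The source is the input $y$, and the sink is the output. For the arc $e$ we add two hidden nodes, with potentials $a_e$ and $b_e$, and three branches with total co-content
$$\Phi_V(a_e-p_u)+\Phi_{V'}(a_e-b_e)+2(p_{u'}-b_e)_+.\tag{7}$$
For each $\beta=\beta_{e,d}$, with complement $\bar\beta$, we add three control branches with total co-content
$$4\cdot2^d\Big((p_u-R'_{\bar\beta})_++(b_e-R'_{\bar\beta})_++2(R^e_\beta-a_e)_+\Big).\tag{8}$$
Here $R^e=R''$ for data arcs and $R^e=R'$ for switch arcs. Finally, one branch has co-content $-(p_{\rm sink}-y)$. The total size is $O(kS)$.

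In (8), use $t_+\ge t$ if $\beta(\mu)=1$ and $t_+\ge0$ otherwise. The sum of (8) over $d$ is then at least
$$\text{const}-4I_e(a_e-p_u)-4I_e(a_e-b_e).\tag{9}$$
Equality holds if $p_u$ and $b_e$ are within $3\alpha$ of $y$, and $a_e$ is within $3\alpha$ of $y+\kappa\mu_1$ (data arcs) or of $y$ (switch arcs).

By (6) and (9), the energy belonging to $e$ is, up to a constant, at least
$$2|a_e-p_u-V_{I_e}|+2|a_e-b_e-V'_{I_e}|+2(p_{u'}-b_e)_+\ \ge\ 2(p_{u'}-p_u-\lambda_e)_+,$$
because $V_{I_e}-V'_{I_e}=\lambda_e$. Put $t=p_{\rm sink}-y-\alpha T(\mu)$. Summing along a shortest path, and dropping the other nonnegative terms, gives
$$E\ge\text{const}+2t_+-t=\text{const}+|t|.\tag{10}$$

We claim that this bound is attained with $t=0$. Let $\operatorname{dist}(u)$ be the distance from the source, possibly infinite, and take
$$p_u=y+\min(\operatorname{dist}(u),\alpha),\qquad b_e=p_u+\lambda_e,\qquad a_e=p_u+V_{I_e}.$$
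Then $t=0$, both absolute values above vanish, and $p_{u'}\le b_e$. Also $p_u,b_e\in[y,y+2\alpha]$, and $a_e\in[y,y+3\alpha]$ for switch arcs. For data arcs,
$$a_e-y-\kappa\mu_1=(p_u-y)+\frac\alpha L\big(h+\gamma_e(I)\big)\in[0,2\alpha],$$
since $h+1\le H\le L$. Every inequality leading to (10) is therefore an equality. It follows that the energy has a minimizer and that all minimizers have $t=0$. Lemma 4 ii) now applies. ∎

### V.3. Successive approximation and proof of Proposition 6

Start with $y=y_-$. For each $\alpha=\ell,\ell/2,\dots,1/(8K)$ in turn, apply the update
$$y\leftarrow M_\alpha\big(\operatorname{med}(y_-+4\alpha,\,y,\,y_+-4\alpha),\,x_1,\,(R_\beta)\big)-\alpha/2$$
seventeen times. This is a composition of $O(k)$ updates, so it is realizable with size $O(k^2S)$.

By (2), $W=y_+-y_-$ lies in $[1,\ell]$. Once $8\alpha\le W$, the median satisfies the hypotheses of Lemma 8. An update then projects $y$ onto $[y_-+4\alpha,y_+-4\alpha]$ and moves it by $\alpha/2$ toward $\langle T(\mu)\rangle$.

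At the first such scale we have $W<16\alpha$. Whatever happened earlier, the first projection leaves $y$ at distance at most $12\alpha$ from the target. After seventeen updates the distance is $7\alpha/2$. Each later scale $\alpha$ starts at distance $7\alpha$ and again ends at distance $7\alpha/2$. The final distance is $7/(16K)<1/K$. ∎

## VI. Dyadic refinement and proof of Theorem 2 i)

The memory needs the digits of an address and their complements. These are not monotone functions of the input, so they cannot be computed directly. We will obtain them from coarser versions of the target function, whenever those versions leave the answer undecided.

### VI.1. Rounded versions of the target

Let $f$ be topical and put
$$g(x)=\frac K4\big(f(4x/K)-f(0)\big)-\frac K2.$$
Define $\chi:\{0,\dots,K\}^n\to\{0,1\}$ by
$$\chi(v)=\begin{cases}0&\text{if some }v_i=0,\\1&\text{if all }v_i>0\text{ and some }v_i=K,\\ [g(v)\ge0]&\text{otherwise.}\end{cases}$$
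This function is nondecreasing.

Let $\tau$ be one of the following Boolean functions of an integer in $\{0,\dots,K-1\}$: a constant, a binary digit, or the complement of a digit. For $0\le j\le k$, define a nondecreasing *rounding of level $j$* on $\mathbb Z$ by
$$\rho^{j,\tau}(t)=\begin{cases}0&t<0,\\2^j\big(\lfloor t/2^j\rfloor+\tau(\lfloor t/2^j\rfloor)\big)&0\le t<K,\\K&t\ge K.\end{cases}$$
For a tuple $\rho=(\rho_1,\dots,\rho_n)$ of roundings, applied entrywise, define the *signal*
$$w_\rho(x)=\max\{y\in\mathbb Z:\chi(\rho(x-y\mathbf 1))=1\},\qquad x\in\mathbb Z^n.$$
The maximum exists, and for all integers $y$,
$$[w_\rho(x)\ge y]=\chi(\rho(x-y\mathbf 1)).\tag{11}$$
There are $O(k^{2n})$ signals.

If some $\rho_i$ has level $k$, it takes only the values $0$ and $K$. Then $\chi(\rho(u))=1$ exactly when all entries of $\rho(u)$ are positive. Hence
$$w_\rho(x)=\min_i(x_i-t_i),\qquad t_i=\min\{t:\rho_i(t)>0\}.\tag{12}$$

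Otherwise, all levels $j_i$ are less than $k$. Let $w_{i,\tau}$ be the signal obtained by replacing $\rho_i$ with $\rho^{j_i+1,\tau}$. We call these signals the *parents* of $w_\rho$.

### VI.2. Computing a signal from its parents

**Lemma 9.** *Suppose all levels of $\rho$ are less than $k$. There is a realizable map of size $O(k^3S)$ which, given $x\in\mathbb Z^n$ and the values of the parents at $x$, returns $w_\rho(x)$ within $1/K$. Its graph does not depend on $f$.*

*Proof.* Compute $y_-=\max_iw_{i,0}$ and $y_+=\min_iw_{i,1}$. Since $\rho^{j_i+1,0}\le\rho_i\le\rho^{j_i+1,1}$, we have $y_-\le w_\rho\le y_+$. Our map will end by taking a median with $y_-$ and $y_+$, so it is exact if $y_-=y_+$. Assume from now on that $y_-<y_+$, and put $\ell_i=2^{j_i+1}$.

*Step 1: the address.* Let $y$ be an integer with $y_-<y\le y_+$, and put $u=x-y\mathbf 1$ and $v=\rho(u)$. By (11), replacing $v_i$ with $\rho^{j_i+1,0}(u_i)$ gives $\chi=0$, while replacing it with $\rho^{j_i+1,1}(u_i)$ gives $\chi=1$. The two roundings thus differ, so $0\le u_i<K$. With $\mu_i=\lfloor u_i/\ell_i\rfloor$, we obtain
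$$\chi(v_1,\dots,v_{i-1},\ell_i(\mu_i+b),v_{i+1},\dots,v_n)=b\qquad(b=0,1).\tag{13}$$

It follows that $[w_{i,\tau}\ge y]=\tau(\mu_i)$ for every $\tau$. The left side is nonincreasing in $y$, and the identity holds for each digit and for its complement. Hence $\mu_i$ is the same for all integers $y\in(y_-,y_+]$. Because signals are integers,
$$\operatorname{med}(y_-,w_{i,\tau},y_+)=\langle\tau(\mu_i)\rangle.$$
So all literals of $\mu=(\mu_1,\dots,\mu_n)$ are available. Taking $y=y_+$ and $y=y_-+1$ also gives (2) with $\ell=\ell_1$.

*Step 2: a formula for the signal.* For $J\subseteq\{1,\dots,n\}$, define
$$T_J(\mu)=\chi(\rho(u^J)),\qquad u^J_i=\ell_i\big(\mu_i+\tfrac12[i\in J]\big),$$
and put
$$\theta_i=\operatorname{med}\big(y_-,\ x_i-\ell_i(\mu_i+\tfrac12),\ y_+\big).$$
The rounding $\rho_i$ is constant on each half of $[\ell_i\mu_i,\ell_i(\mu_i+1))$, and $u_i$ lies in the upper half exactly when $\theta_i\ge y$. Thus $\chi(\rho(u))=T_J(\mu)$ for $J=\{i:\theta_i\ge y\}$. Since $T_J(\mu)$ is nondecreasing in $J$,
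$$w_\rho=\max_J\ \min\big(\{\langle T_J(\mu)\rangle\}\cup\{\theta_i:i\in J\}\big).\tag{14}$$
Indeed, both sides are integers in $[y_-,y_+]$, and they are at least $y$ for the same integers $y\in(y_-,y_+]$.

*Step 3: computing $\theta_i$.* Write $\mu_i=\sum_d2^d\beta_d$, and consider a single node with energy
$$\tfrac12(p-x_i+\ell_i/2)^2+\ell_i\sum_d2^d\big(p-\langle1-\beta_d\rangle\big)_+.$$
This is strictly convex and coercive, so its minimizer $p^*$ is realizable by Lemma 4 ii). On $[y_-,y_+]$ the energy equals $\frac12(p-x_i+\ell_i(\mu_i+\frac12))^2$ plus a constant. Hence $\operatorname{med}(y_-,p^*,y_+)=\theta_i$. This costs $O(k)$ branches.

*Step 4: computing $\langle T_J(\mu)\rangle$.* Write $\mu'=(\mu_1,\dots,\mu_{n-1})$. Given $\mu'$, there are at most $2^{n-1}$ possibilities for $(v_1,\dots,v_{n-1})$. Each determines $\mu_n$, by (13) with $i=n$ and the monotonicity of $\chi$.

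Thus, as $x$ varies, at most $2^{n-1}$ values of $\mu_n$ occur together with $\mu'$. List them as $\nu_1(\mu'),\dots,\nu_{2^{n-1}}(\mu')$, padding with zeros. For every address that occurs,
$$T_J(\mu)=\bigvee_{c=1}^{2^{n-1}}\Big(T_J(\mu',\nu_c(\mu'))\wedge\bigwedge_{d=0}^{k-1}\bigvee_\beta\big(\beta(\nu_c(\mu'))\wedge\beta(\mu_n)\big)\Big),$$
where $\beta$ ranges over digit $d$ and its complement. The conjunction over $d$ tests whether $\nu_c(\mu')=\mu_n$.

This formula involves literals of $\mu_n$ and $O(k)$ tables in $\mu'$. Evaluate the tables by Proposition 6, and replace $\vee$ and $\wedge$ with maximum and minimum. These gates are nonexpansive, so the error here and in (14) is at most $1/K$. The total size is $O(k^3S)$, and $f$ enters only through the contents of the tables. ∎

### VI.3. Proof of Theorem 2 i)

Compute all signals in decreasing order of the sum of their levels, using (12) and Lemma 9. Each signal is computed once and then reused. The total size is $O(k^{2n+3}S)$, and the graph is independent of $f$.

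Each use of Lemma 9 is nonexpansive in its inputs, so it adds at most $1/K$ to the largest error among the parents. A chain of parents has at most $nk$ steps. All signals are therefore computed on $\mathbb Z^n$ within $nk/K$, which is at most $1$ for large $k$.

Take $\rho_i=\rho^{0,0}$ for all $i$, and let $x\in\{0,\dots,K/4\}^n$. Then $g(x)\in[-K/2,-K/4]$. For $y=\lfloor g(x)\rfloor$ and $y=\lfloor g(x)\rfloor+1$, the point $x-y\mathbf 1$ lies in $\{1,\dots,K-1\}^n$. By (11), $w_\rho(x)=\lfloor g(x)\rfloor$.

We have obtained a realizable map within $2$ of $g$ on this grid. Both maps are nonexpansive, so they differ by at most $3$ on $[0,K/4]^n$. A circuit on the same graph is then within $4$ of $g$ there. Undoing the rescaling gives error at most $16/K$ for $f$ on the unit cube. Choose $K$ to be the least power of two with $K\ge16/\epsilon$. The size bound follows from (1). ∎

## VII. A lower bound for arbitrary circuits

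### VII.1. Restricting the potentials to a lattice

We need the following proximity estimate, of the type found in [11, 12].

**Lemma 10.** *Consider a circuit of depth at most $\Delta$. Let $\eta>0$ and $x\in(\eta\mathbb Z)^n$. If $\hat p$ minimizes $E(x,\cdot)$ among vectors with entries in $\eta\mathbb Z$, then $\|\hat p-p(x)\|_\infty\le\Delta\eta$.*

*Proof.* Put $p=p(x)$ and $d=\hat p-p$, with $d=0$ on the inputs. Suppose $d_o>\Delta\eta$ at some node $o$. Let $U$ consist of $o$ and all nodes reachable from it by steps $u\to u'$ along branches with $d_{u'}>d_u-\eta$. If $U$ contained an input, a shortest such path to the inputs would have at most $\Delta$ steps, giving $d_o<\Delta\eta$. So $U$ contains no input.

For a branch between $u\in U$ and $u'\notin U$, the voltages $v=p_u-p_{u'}$ and $\hat v=\hat p_u-\hat p_{u'}$ satisfy $\hat v\ge v+\eta$. Its co-content $G$, written in this orientation, is convex, so $G(v+\eta)+G(\hat v-\eta)\le G(v)+G(\hat v)$. Summing over the branches gives
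$$E(x,p+\eta\mathbf 1_U)+E(x,\hat p-\eta\mathbf 1_U)\le E(x,p)+E(x,\hat p).$$
But the first term on the left exceeds $E(x,p)$, and the second is at least $E(x,\hat p)$. This is a contradiction. The case $d_o<-\Delta\eta$ is symmetric. ∎

### VII.2. Proof of Theorem 2 iii)

We may take $B$ and $\Delta$ to be integers. In this proof, let $K=\lfloor1/(8n\epsilon)\rfloor$ and $M=K^{n-1}$. Put $\mathcal A=\{1/K,2/K,\dots,1\}^{n-1}$ and $X=\mathcal A\times\{0\}$. For $\sigma\subseteq\mathcal A$, define
$$\psi_\sigma(\xi)=\max\big(\{0\}\cup\{1/K-\|\xi-a\|_\infty:a\in\sigma\}\big),$$
$$f_\sigma(x)=\frac1n\Big(\sum_ix_i+\psi_\sigma(x_1-x_n,\dots,x_{n-1}-x_n)\Big).$$
Raising one $x_i$ by $t$ changes the last term in the parentheses by at most $t$. Hence $f_\sigma$ is topical. Moreover, $f_\sigma(0)=0$, and any two of these $2^M$ functions differ by $1/(nK)$ at some point of $X$.

Choose an approximating circuit for each $\sigma$. Translate the arguments of its co-contents so that its potentials become $p(x)-p(0)$. The new map $F_\sigma$ is within $2\epsilon$ of $f_\sigma$ on the cube. By Lemma 1, all potentials now lie in $[0,1]$ for inputs in the cube.

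Let $\eta=1/(8nK\Delta)$, so that $X\subseteq(\eta\mathbb Z)^n$. For each $x\in X$, choose a lattice minimizer $\hat p_\sigma(x)$, which exists by coercivity. By Lemma 10, its branch voltages lie in $\eta\mathbb Z\cap[-2,2]$. This set has at most $33nK\Delta$ elements.

The *record* of $\sigma$ consists of the labeled oriented graph and the numbers
$$N_e(v)=\#\{x\in X:\text{branch }e\text{ has voltage }v\text{ under }\hat p_\sigma(x)\}.$$
A connected graph with at most $B$ branches has at most $B+1$ nodes. Fixing the labels of the inputs and the output, we find that there are at most
$$(B+2)^{2B}(M+1)^{33nK\Delta B}\tag{15}$$
records.

We claim that the record determines $\sigma$. Suppose $\sigma$ and $\sigma'$ have the same record, and let $E$ be the energy of the circuit for $\sigma$. Then
$$\sum_{x\in X}E(x,\hat p_{\sigma'}(x))=\sum_{e,v}N_e(v)G_e(v)=\sum_{x\in X}E(x,\hat p_\sigma(x)).$$
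Each term on the left is at least the corresponding term on the right, so the terms are equal. Thus $\hat p_{\sigma'}(x)$ is a lattice minimizer for both circuits. Lemma 10 gives $|F_\sigma(x)-F_{\sigma'}(x)|\le2\Delta\eta$. Consequently, on $X$,
$$|f_\sigma-f_{\sigma'}|\le4\epsilon+2\Delta\eta\le\frac3{4nK},$$
which forces $\sigma=\sigma'$.

It follows that (15) is at least $2^M$. If $B\ge M$, the asserted bound is immediate. Otherwise $B+2\le M+1$, and taking logarithms yields
$$K^{n-1}\le35\,nK\Delta B\log(M+1).$$
Since $K$ is of order $1/\epsilon$, this is iii). ∎

## VIII. Conclusions and discussion

We have sharpened the approximation theorem of [1] to its optimal size exponent. For $n\ge3$ inputs, the exponent is $(n-2)/2$ for general circuits and $n-2$ for circuits with one hidden layer (Thm. 2). In both cases one graph serves all targets. The lower bound does not depend on how the characteristics are chosen, so it also constrains circuits produced by any learning rule.

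The upper bounds use the full freedom of the model in [1], where each branch may have any admissible characteristic. The memory relies on characteristics with many steps, and composition relies on widely separated current scales. We have not bounded this range of scales, and we make no claim that contrastive learning finds the constructed circuits.

Two questions remain open. The first is whether the subpolynomial factor in Theorem 2 i), which comes mainly from the code, can be reduced to a power of $\log(1/\epsilon)$. The second is whether the trade-off in Theorem 2 iii) is attained at intermediate depths.

## Appendix A: Proof of Lemma 4

For i), first suppose that $F$ and $F'$ are input-output maps of circuits, with energies $E_1(x,p)$ and $E_2(x,p_O,p')$. Give the glued graph the energy $E_1+tE_2$ with $t>0$, and let $(p^t,p'^t)$ be its minimizer. The function $E_2$ is bounded below. If $p^*$ minimizes $E_1(x,\cdot)$, then
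$$E_1(x,p^t)\le E_1(x,p^*)+t\big(E_2(x,p^*_O,0)-\inf E_2\big).$$
By Lemma 1, $p^t\to p^*$ as $t\to0$. The output of the second circuit is exactly $F'(x,p^t_O)$, which tends to $F'(x,F(x))$. The general case follows from nonexpansiveness and closure under limits.

For ii), convolve each $G_e$ with a smooth symmetric probability density of small support, so that it changes by at most $t^2$ uniformly. Then add $tv^2$. The resulting co-contents are admissible. Let $F^t$ be the input-output map.

Fix $x\in X$. Let $p^t$ be the new minimizer and $p^*$ a minimizer of the original energy $E$. With $R(p)=\sum_ev_e^2$ and $B$ branches,
$$E(x,p^t)+tR(p^t)\le E(x,p^*)+tR(p^*)+2Bt^2.$$
Hence $R(p^t)\le R(p^*)+2Bt$ and $E(x,p^t)\to E(x,p^*)$. Every node is connected to an input, so $p^t$ stays bounded as $t\to0$. Its accumulation points minimize $E(x,\cdot)$, and therefore $F^t(x)\to g(x)$.

The maps $F^t$ are nonexpansive and bounded at a point. By the Arzelà–Ascoli theorem, a subsequence converges everywhere. Its limit is the required map. ∎

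## Appendix B: Proof of Lemma 5

The co-content $(p-w-c)^2$ produces $w+c$. The energy
$$\sum_{j=1}^m\big((w_j-p)_++m(p-w_j)_+\big)$$
has negative slope below $\min_jw_j$ and positive slope above it. The minimum is thus realizable by Lemma 4 ii), and the maximum is symmetric. The median is the maximum of the three pairwise minima.

Suppose next that $Q$ is smooth with $\delta\le Q'\le1-\delta$ for some $\delta>0$. Both $Q$ and $\mathrm{id}-Q$ are increasing diffeomorphisms of $\mathbb R$. Choose $G_1'=Q^{-1}$ and $G_2'=(\mathrm{id}-Q)^{-1}$. These co-contents are admissible. The energy $G_1(p-w)+G_2(x-p)$ is stationary at $p=w+Q(x-w)$, where both branch currents equal $x-w$.

A general $Q$ is a pointwise limit of functions $(1-2\delta)Q_\delta+\delta\,\mathrm{id}$, with $Q_\delta$ a mollification of $Q$. Finally, a topical function of two variables satisfies $f(w,x)=w+f(0,x-w)$, and $f(0,\cdot)$ is nondecreasing and $1$-Lipschitz. ∎

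## References

[1] H. J. van Waarde, B. Scellier and E. T. Nguyen, Target-clamped contrastive learning in nonlinear resistive networks with monotone elements, arXiv:2611.24162 (2026).

[2] J. Kendall, R. Pantone, K. Manickavasagam, Y. Bengio and B. Scellier, Training end-to-end analog neural networks with equilibrium propagation, arXiv:2006.01981 (2020).

[3] S. Dillavou, M. Stern, A. J. Liu and D. J. Durian, Demonstration of decentralized physics-driven learning, *Phys. Rev. Applied* 18, 014040 (2022).

[4] B. Scellier and S. Mishra, A universal approximation theorem for nonlinear resistive networks, arXiv:2312.15063.

[5] M. Akian, S. Gaubert and A. Hochart, Minimax representation of nonexpansive functions and application to zero-sum recursive games, arXiv:1605.04518.

[6] D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, *Conference on Learning Theory* (2018), arXiv:1802.03620.

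[7] P. Hrubeš and P. Pudlák, A note on monotone real circuits, ECCC Report TR17-048 (2017).

[8] S. J. Berkowitz, On some relationships between monotone and non-monotone circuit complexity, technical report, University of Toronto (1982).

[9] S. Yekhanin, Locally decodable codes, *Found. Trends Theor. Comput. Sci.* 6 (2012).

[10] J. K. Wolf, Efficient maximum likelihood decoding of linear block codes using a trellis, *IEEE Trans. Inform. Theory* 24 (1978).

[11] D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990).

[12] K. Murota, *Discrete Convex Analysis*, SIAM (2003).

[13] C. K. Chow, On the characterization of threshold functions, *Symposium on Switching Circuit Theory and Logical Design* (1961).
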